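# Can a Trainable Frequency Move Arbitrarily Far? Frozen Gates, Combs and Reach in Trainable-Frequency Quantum Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Poppel et al. (2026) showed that gradient flow on the squared loss brings an isolated trainable frequency to its target only from about one resolution step away. Farther out, a side lobe stops it. They therefore cover the band with a grid, and regard the sharing of a prefactor among several lines as a cost. We ask whether sharing can instead remove the side lobes, and prove that it can.

Two frozen encoding gates and one extra complex amplitude turn a trainable line into a rigid comb. Against a complex target line, its least-squares loss has exactly one stationary point on the whole frequency axis, the exact fit. One frozen gate already suffices for this, whereas any number of independently trainable lines has traps at arbitrarily large distances. For a real target of large frequency $\omega$, with mirror line and constant term, every start above $C\sqrt\omega$ converges, and this order is sharp for the comb. Convergence also holds when the prefactor and the circuit angles are trained jointly, so three encoding gates serve a band of any width. For $m$ real target lines of comparable amplitude and separation $\Delta$, the reach is at least of order $\Delta/\log 2m$. The price is speed: closing a gap $u$ takes time of order $u^4$.

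## 1 Introduction

A trainable-frequency circuit fits a Fourier series whose frequencies are signed sums of the prefactors of its encoding gates (Schuld et al., 2021; Jaderberg et al., 2024). Poppel et al. (2026) determined how far training moves one such frequency, or *line*. With an optimally adapted amplitude, a complex line converges from within one resolution step and otherwise stalls. For a real line they proved a reach of half a step. Their remedy is a ternary grid, which starts a line near every possible target and needs $\lceil\log_3(2N+1)\rceil$ gates for a band of $N$ steps.

They also stress that one prefactor moves many lines at once, and study what this coupling costs. It has a possible use as well. If the other prefactors are frozen, the lines that contain a trainable prefactor move as a rigid group, and the side lobes of one line may fill the nulls of another. Can such a group reach its target from any distance? We prove the following.

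- *The origin of the traps* (Section 4.1). Distant side lobes are governed by one number, which couples the two ends of the input window. Adding independent lines never removes all traps.
- *A comb of unlimited reach* (Section 4.2). For an explicit comb with two amplitudes, the loss increases strictly with the distance from a complex target line.
- *Real lines and joint training* (Section 4.3). For a real target of large frequency $\omega$, the basin contains $[C\sqrt\omega,\infty)$. This holds for gradient flow on all parameters of a circuit with three encoding gates.
- *Several target lines* (Section 5). With one comb per target line, the reach grows linearly with the separation of the targets.

Throughout, the loss is the unweighted squared error, and only the circuit is changed. The main text sketches each argument, and Appendix A gives complete proofs. No step is computer-assisted.

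## 2 Related work

**Trainable frequencies.** The closest results are Propositions 2 and 3 of Poppel et al. (2026), described above. They treat an amplitude that is either fixed or optimal, and examine joint training by experiment. The grid builds on the exponential encoding of Shin et al. (2023). Topel (2026) moves encoding weights over long distances in experiments, by raising the target frequency in stages. Our target stays fixed.

**Basins in line spectral estimation.** Least-squares frequency estimation usually begins with a coarse search (Rife and Boorstyn, 1974). Eliminating the amplitudes is the variable projection of Golub and Pereyra (1973). Traonmilin and Aujol (2020) and Kalra et al. (2026) give explicit local basins for several lines. The latter prove strong convexity and allow noise, on a radius that for an ideal low-pass kernel is at most of the order of one step, however far apart the targets are. Our basins belong to an enlarged model and contain arbitrarily many steps.

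**Removing side lobes.** Some data windows, notably Hann–Poisson windows (Harris, 1978), have transforms without side lobes. Depalle and Hélie (1997) used such windows to make frequency fitting less dependent on its start. This is the closest earlier idea, but it reweights the data. Summing energies over orthogonal tapers, as our loss turns out to do, goes back to Thomson (1982).

**Enlarged models.** Adding parameters to escape oscillatory local minima is an established strategy in seismic inversion (Symes, 2008). Hayes et al. (2022) give a sinusoid a trainable damping and report good convergence in experiments, without a convergence theorem. Valin et al. (2010) refine frequencies with a linear envelope. We know of no earlier proof that a rigid group of undamped lines can make the unweighted loss unimodal while still fitting the target exactly.

## 3 Model and problem setting

**Loss and gaps.** We rescale the input window to $[-1,1]$, so one resolution step is $\pi$. Write
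$$e_\mu(x)=e^{i\mu x},\qquad \langle f,g\rangle=\tfrac12\int_{-1}^1f\bar g\,dx .$$
The loss of a model $f$ against a target $h$ is $\ell=\|f-h\|^2$. Its minimum over the amplitudes is the *best-response loss* $\ell^*$, and the *best-response flow* is $\dot\nu=-\nabla_\nu\ell^*$. The *gap* between a target frequency $\omega$ and a model frequency $\nu$ is $u=\omega-\nu$. The letters $c,C$ denote positive constants that may change between occurrences. They and the constants in $O(\cdot)$ are absolute unless stated otherwise.

**Definition 1 (Comb, captured energy, end coupling).** Let $V$ be a finite-dimensional complex space of smooth functions on the window, called *envelopes*. The *comb* at frequency $\nu$ is the space $Ve_\nu$. The *captured energy* $E_V(u)$ is the squared norm of the projection of $e_u$ onto $V$. For an orthonormal basis $(g_j)$ of $V$, let $K(x,x')=\sum_jg_j(x)\overline{g_j(x')}$. The *end coupling* is $K(1,-1)$.

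Against the target $e_\omega$, a comb has $\ell^*=1-E_V(u)$. An isolated line has $V=\operatorname{span}\{1\}$ and $E_V(u)=(\sin u/u)^2$.

**The comb.** Except in Proposition 1 and Corollary 2, we take
$$V=\operatorname{span}\{1,w\},\qquad w(x)=\sqrt{\tfrac32}\,\sin\frac{\pi x}{2}+\sqrt{\tfrac12}\,\cos\pi x, \tag{1}$$
and write $E=E_V$. This comb has five lines, spaced by half a step, and two complex amplitudes. It contains the pure line $e_\nu$. The functions $1$ and $w$ are orthonormal, and
$$w(1)\,w(-1)=-1,\qquad w'(\pm1)=0. \tag{2}$$
The first identity says that the end coupling vanishes.

**The circuit.** Start eight qubits in $|0\rangle$. Apply the trainable encoding gate $R_Y(\nu x)$ to qubit 1, the frozen encoding gate $R_Y(\pi x/2)$ to qubits 2 and 3, and $R_Y(\theta_j)$ to qubits $j=4,\dots,8$. The observable $W=\sqrt{3/2}\,X_2+\sqrt{1/2}\,(Z_2Z_3-X_2X_3)$ has expectation $w(x)$. Measuring
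$$4X_4+8(X_5Z_1-X_6X_1)+8(X_7Z_1-X_8X_1)W$$
therefore gives
$$f=d+2\operatorname{Re}\big[(a+bw)e_\nu\big],\qquad (d,\operatorname{Re}a,\operatorname{Im}a,\operatorname{Re}b,\operatorname{Im}b)=4(\sin\theta_4,\dots,\sin\theta_8). \tag{3}$$
This is the comb together with its mirror image and a constant term. As for an isolated line, $\ell^*$ is defined with unrestricted amplitudes.

## 4 Side lobes and the reach of a comb

### 4.1 The traps come from the window ends

At a large gap, an overlap is the sum of two contributions, one from each end of the window. Side lobes are their interference.

**Proposition 1 (Traps).** *Let the target be $e_\omega$.*

*(a) **Rigid combs.** For every envelope space $V$, with an error constant depending on $V$,*
$$E_V(u)=\frac{K(1,1)+K(-1,-1)-2\operatorname{Re}\big(e^{-2iu}K(1,-1)\big)}{4u^2}+O(|u|^{-3}). \tag{4}$$
*If $K(1,-1)\ne0$, then $\ell^*$ has local minima at arbitrarily large gaps.*

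*(b) **Independent lines.** Consider $n\ge1$ complex lines with independent frequencies and amplitudes, and fix a sufficiently small $\rho>0$. For every sufficiently large $U\in n\pi/2+\pi\mathbb Z$, the ball of radius $\rho$ around $(\omega-U,\dots,\omega-U)$ contains a nonempty open set of starts from which no continuous path of non-increasing $\ell^*$ leaves the ball.*

*Proof sketch.* Part (a) is an integration by parts. In part (b), lines that merge span the polynomial envelopes of degree below $n$. Expanding their Gram determinant shows that this configuration is a strict local maximum of the numerator in (4) (proof in Appendix A.2).

Unlimited reach thus requires zero end coupling. The linear envelopes $\operatorname{span}\{1,x\}$, for example, have end coupling $-2$ and still have traps.

### 4.2 A single comb under gradient flow

Zero end coupling removes only the leading oscillation. The next one can have a slope of the same order $u^{-3}$ as the pull of the target, and the nearest side lobes must be removed too. The comb (1) meets both requirements.

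**Proposition 2 (Unlimited reach for a complex line).** *For the comb (1),*
$$E(u)=\frac{\sin^2u}{u^2}+\frac32\,\frac{u^2\cos^2u}{(u^2-\pi^2/4)^2}+\frac12\,\frac{u^2\sin^2u}{(u^2-\pi^2)^2}. \tag{5}$$
*This function is even, $E(0)=1$, and for every $u>0$,*
$$c\,\frac{u}{(1+u)^4}\le-E'(u)\le C\,\frac{u}{(1+u)^4}. \tag{6}$$
*Hence the best-response flow converges to the exact fit from every start. It reduces a gap $u_0\ge1$ to $\epsilon\le\frac12$ in time of order $u_0^4+\log(1/\epsilon)$.*

*Proof sketch.* Beyond about $1.2$ steps, $-E'$ is a positive definite quadratic form in $(\sin u,\cos u)$. Closer in, the product formulas for sine and cosine give the sign (proof in Appendix A.2).

The conclusion persists on sampled inputs, almost up to the limit set by aliasing.

**Corollary 1 (Sampled inputs).** *Replace the integral in the loss by the mean over the points $-1+(2k-1)/J$, $k=1,\dots,J$, where $J\ge C$. Then $\ell^*$ is even in $u$, has period $\pi J$, and has positive derivative for $0<u\le\pi J/2-C$.*

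*Proof sketch.* The envelopes $1$ and $w$ remain orthonormal. At large gaps, $u$ is replaced by $J\sin(u/J)$ (proof in Appendix A.2).

**Remark 1 (Several input variables).** On $[-1,1]^D$, the tensor product of $D$ combs captures $\prod_jE(u_j)$ of a complex line. Every factor is positive, so all gaps again decrease to zero from every start.

### 4.3 Real lines and joint training

A real comb also interacts with its own mirror image, with the mirror of the target and with the constant term. Far from the target the pull is weak, so these interactions could dominate it. They do so only below frequencies of order $\sqrt\omega$.

**Proposition 3 (Reach for a real line).** *There are absolute constants $\omega_*,C_1,c_1>0$ such that the following holds for the model (3) and every target $h=\cos(\omega x+\psi)$ with $\omega\ge\omega_*$.*

*(a) **Best response.** If $\nu\ge C_1\sqrt\omega$ and $\nu\ne\omega$, then $(\nu-\omega)\,\partial_\nu\ell^*>0$. The best-response flow converges to $\omega$ from every such start.*

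*(b) **Joint training.** Let $\dot\theta=-\eta\nabla_\theta\ell$ and $\dot\nu=-\partial_\nu\ell$, with any $\eta\ge1/\omega$. Suppose that $\nu(0)\ge2C_1\sqrt\omega$ and that the initial loss is at most $\|h\|^2$, as it is for $\theta(0)=0$. Then $\nu\to\omega$ and $\ell\to0$.*

*(c) **Sharpness.** If $\cos2\psi\cos2\omega\le0$, which holds for at least half of all phases, then the best-response flow from $0<\nu(0)\le c_1\sqrt\omega$ never reaches $|\nu|=2c_1\sqrt\omega$.*

*Proof sketch.* Well below the target, its pull is at least of order $\nu/\omega^4$, and the other interactions are of order $1/(\omega^3\nu)$. The two balance at $\nu\approx\sqrt\omega$. Above the target, the pull always dominates. For (b), a bound on the path length keeps the frequency in a compact part of the region covered by (a) (proof in Appendix A.2).

The single start $\nu(0)=2C_1\sqrt\Omega$, $\theta(0)=0$ therefore fits every such target with $\omega_*\le\omega\le\Omega$. The circuit does not depend on $\Omega$.

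## 5 Several target lines: one comb per line

Several combs can use the same frozen gates. With $m+2$ encoding gates, the construction of Section 3 gives
$$f=d+\sum_{j=1}^m2\operatorname{Re}(v_je_{\nu_j}),\qquad v_j\in V. \tag{7}$$

**Proposition 4 (Reach proportional to the separation).** *There is an absolute $c_0\in(0,\frac12)$ with the following property. Let*
$$h=h_0+\sum_{j=1}^m2\operatorname{Re}(h_je_{\omega_j}),\qquad h_0\in\mathbb R,\qquad 1\le|h_j|\le\kappa\quad(j\ge1),$$
*where $0=\omega_0<\omega_1<\dots<\omega_m$ are at least $\Delta$ apart. Put $u_j=\omega_j-\nu_j$ and $U=\max_j|u_j|$. If*
$$1+U\le\frac{c_0\,\Delta}{\kappa\log2m}, \tag{8}$$
*then every $i$ with $|u_i|=U>0$ satisfies*
$$-\operatorname{sign}(u_i)\,\partial_{\nu_i}\ell^*\ge c\,\frac{U}{(1+U)^4}.$$
*From every start that satisfies (8), the best-response flow converges to the exact fit.*

*Proof sketch.* In a suitable basis of the comb, the overlap with a line at distance $D$ is $O(1/D)$, while its slope is only $O(1/D^2)$. The other targets and combs then change the pull on the farthest comb by a relative amount $O(\kappa(1+U)\log(2m)/\Delta)$ (proof in Appendix A.2).

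Linear growth in $\Delta$ is the most one can expect, because exchanging two combs gives another exact fit.

The second frozen gate provides the flat ends in (2), which Corollary 1 and Proposition 3 use. Propositions 2 and 4 do not need it.

**Corollary 2 (One frozen gate).** *For every sufficiently small $\beta>0$ there is a real $w_\beta\in\operatorname{span}\{1,\cos\beta x,\sin\beta x\}$ such that (6) and Proposition 4 hold for $V=\operatorname{span}\{1,w_\beta\}$, with constants depending on $\beta$.*

*Proof sketch.* As $\beta\to0$, the available envelopes become quadratic polynomials. For one of these,
$$E_V'(u)=-\frac{3j_1(u)^2+15j_2(u)^2}{2u}, \tag{9}$$
where $j_k$ are the spherical Bessel functions. Inequality (6) survives small perturbations that keep the end coupling zero (proof in Appendix A.2).

Without a frozen gate the reach is one step. One is therefore the least number of frozen gates that gives unlimited reach against a complex line.

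## 6 Discussion

**What the frozen gates add.** The one-step reach is a property of isolated lines and is not forced by the squared loss on a finite window. A grid supplies a nearby start, at a gate count that grows with the band. For one target line, a comb removes the need for a nearby start, at a constant gate count.

**Role of the circuit.** A shared prefactor moves the lines rigidly, and the readout ties their amplitudes. A classical model can impose the same structure, so we claim no quantum advantage.

**Limitations.** The pull at gap $u$ is of order $|u|^{-3}$, so distant starts are slow and sensitive to noise. If a complex target is perturbed by a function of norm $\epsilon$, Lemma 1 and (6) guarantee the right direction only for $C\epsilon\le|u|\le c\epsilon^{-1/2}$. We have not computed the constants of Propositions 3 and 4, which concern targets far from zero frequency and from each other. Joint training is proved for one real target line. We report no experiments.

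**Conclusion.** A trainable frequency can move arbitrarily far if it carries a suitable rigid comb. Two questions remain open: whether a comb with entirely free amplitudes can have unlimited reach, and whether the factor $\kappa\log2m$ in (8) is necessary.

## Appendix A Proofs

Section A.1 contains three lemmas, and Section A.2 proves the results. Proposition 4 is proved before Proposition 3, which uses its case $m=1$.

### A.1 Auxiliary results

Put $k_\pm=1+w(\pm1)^2$ and $g_\pm=(1+w(\pm1)w)/\sqrt{k_\pm}$. For the comb (1), $k_\pm=3\mp\sqrt3$. Since $w(1)w(-1)=-1$, the real functions $g_\pm$ form an orthonormal basis of $V$, with
$$g_\pm(\pm1)=\sqrt{k_\pm},\qquad g_\pm(\mp1)=0.$$
Thus $\phi_\pm^\xi(x)=g_\pm(x)e^{i\xi(x\mp1)}$ is an orthonormal basis of $Ve_\xi$. For a function $y$, define
$$B_\pm[y](\xi)=\langle y,\phi_\pm^\xi\rangle,\qquad E_y=|B_+[y]|^2+|B_-[y]|^2 .$$
Primes on these quantities are derivatives in $\xi$ with $y$ fixed. For $y=e_\omega$ we have $E_y(\xi)=E(\omega-\xi)$.

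**Lemma 1 (Decay of overlaps and slopes).** *We have $B_\pm[e_\mu](\xi)=e^{\pm i\mu}S_\pm(\mu-\xi)$, where $S_\pm(u)=\frac12\int_{-1}^1 g_\pm e^{iu(x\mp1)}dx$ satisfies*
$$|S_\pm(u)|\le\frac{C\|g_\pm\|_{C^2}}{1+|u|},\qquad|S_\pm'(u)|+|S_\pm''(u)|\le\frac{C\|g_\pm\|_{C^2}}{(1+|u|)^2}.$$
*These bounds hold for any $C^2$ functions with $g_\pm(\mp1)=0$.*

*Proof.* The identity follows from the definition, and one integration by parts bounds $S_\pm$. The $k$-th derivative replaces $g_\pm$ by $i^k(x\mp1)^kg_\pm$. For $k\ge1$ this function vanishes at both ends, so two integrations by parts give the second bound. ∎

**Lemma 2 (Far field).** *Let $y=\sum_jy_je_{\mu_j}$ be a finite sum with $|\mu_j-\nu|\ge2\pi$ for all $j$. Put*
$$z_\pm[y](\xi)=\sum_j\frac{y_je^{\pm i\mu_j}}{2i(\mu_j-\xi)},\qquad R=\max_{\pm,\ |\xi-\nu|\le\pi}\big(|z_\pm''(\xi)|+|z_\pm'''(\xi)|\big).$$
*Then at $\xi=\nu$,*
$$B_\pm[y]=\pm\sqrt{k_\pm}\,z_\pm+O(R),\qquad B_\pm[y]'=\pm\sqrt{k_\pm}\,z_\pm'+O(R).$$

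*Proof.* Let $g$ be $g_+$ or $g_-$, and write $g=\sum_{|l|\le2}\gamma_le_{l\pi/2}$. Termwise integration gives
$$\langle y,ge_\xi\rangle=e^{-i\xi}H_+(\xi)-e^{i\xi}H_-(\xi),\qquad H_\pm(\xi)=\sum_l\gamma_le^{\pm il\pi/2}z_\pm(\xi-l\pi/2).$$
By Taylor's theorem, $H_\pm(\nu)=g(\pm1)z_\pm(\nu)+ig'(\pm1)z_\pm'(\nu)+O(R)$. The same holds with one more derivative on $H_\pm$ and on $z_\pm$. By (2), $g'(\pm1)=0$. Now use $B_\pm[y]=e^{\pm i\xi}\langle y,g_\pm e_\xi\rangle$ and the end values of $g_\pm$. ∎

**Lemma 3 (Gradient of the best-response loss).** *In (7), suppose that the combs, their mirror images and the constant have no frequency in common. Let $f$ be the best response to a real $h$, and put $Y=h-f+v_ie_{\nu_i}$. Then $\ell^*$ is smooth near this point, $v_ie_{\nu_i}$ is the projection of $Y$ onto $Ve_{\nu_i}$, and*
$$\partial_{\nu_i}\ell^*=-2E_Y'(\nu_i).$$

*Proof.* The model functions are linearly independent, so the best response is unique and smooth. The residual $r=h-f$ is orthogonal to the real and imaginary parts of every element of $Ve_{\nu_i}$, which gives the projection property.

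At a minimum over the amplitudes, the derivative in a frequency may be taken with the amplitudes fixed. Hence $\partial_{\nu_i}\ell^*=-4\operatorname{Re}\langle r,ixv_ie_{\nu_i}\rangle$. The same rule applied to $\min_{v\in V}\|Y-ve_\xi\|^2=\|Y\|^2-E_Y(\xi)$ gives $E_Y'(\nu_i)=2\operatorname{Re}\langle r,ixv_ie_{\nu_i}\rangle$. ∎

### A.2 Proofs of the results of Sections 4 and 5

#### Proof of Proposition 1

*(a)* Integration by parts gives
$$\langle e_u,g\rangle=\frac{e^{iu}\bar g(1)-e^{-iu}\bar g(-1)}{2iu}+O(\|g\|_{C^2}u^{-2}).$$
Summing squared moduli over an orthonormal basis gives (4). If $K(1,-1)\neq0$, the numerator of (4) is a nonconstant sinusoid of period $\pi$. Each sufficiently large maximiser $u$ of it satisfies $E_V(u)>E_V(u\pm\pi/2)$, so $E_V$ has a local maximum between these two points.

*(b)* For $\lambda\in\mathbb R^n$, let $V_\lambda$ be the solution space of $\prod_j(\frac d{dx}-i\lambda_j)y=0$, with kernel $K_\lambda$. It depends smoothly on $\lambda$. It contains $\operatorname{span}\{e_{\lambda_j}\}$, with equality when the $\lambda_j$ are distinct. Lines at $\omega-U+\lambda_j$ therefore have $\ell^*\ge1-E_{V_\lambda}(U)$, with equality in the distinct case.

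*Step 1: the end values of $K_\lambda$.* Fix a basis of $V_\lambda$, and let $G(s,t)$ be its Gram determinant on $[s,t]$ for the measure $dx/2$. Translations act on $V_\lambda$ with determinant of modulus one, so $\log G(s,t)=F((t-s)/2)$ for some function $F$. Jacobi's formula and the derivative of an inverse matrix give, at $(s,t)=(-1,1)$,
$$\partial_t\log G=\tfrac12K_\lambda(1,1),\qquad\partial_s\log G=-\tfrac12K_\lambda(-1,-1),\qquad\partial_s\partial_t\log G=\tfrac14|K_\lambda(1,-1)|^2 .$$
Thus $K_\lambda(1,1)=K_\lambda(-1,-1)=F'(1)$ and $|K_\lambda(1,-1)|^2=-F''(1)$.

Let $n\ge2$ and $\sum_j\lambda_j=0$, and let $\sigma=\sum_j\lambda_j^2$ be small. Up to coefficients of size $O(\sigma^{3/2})$, the differential equation is $y^{(n)}+\frac\sigma2y^{(n-2)}=0$. To the same accuracy, a basis is given by $x^j$ for $j\le n-3$ and by
$$x^j-\frac{\sigma x^{j+2}}{2(j+1)(j+2)}\qquad(j=n-2,\ n-1).$$
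For these two $j$, the projection of $x^{j+2}$ onto the polynomials of degree below $n$ on $[-T,T]$ is $x^{j+2}$ minus the monic Legendre polynomial of that interval. Its coefficient of $x^j$ is $(j+1)(j+2)T^2/(2(2j+3))$. The first variation of a log Gram determinant is twice the real trace of the projected perturbation. Hence
$$F(T)=\text{const}+n^2\log T-\gamma\sigma T^2+O(\sigma^{3/2}),\qquad\gamma=\frac{2n}{4n^2-1},$$
with the error bounded in $C^2$ near $T=1$ by a constant depending on $n$. It follows that
$$K_\lambda(1,1)+|K_\lambda(1,-1)|=n^2+n-(2-1/n)\gamma\sigma+O(\sigma^{3/2}). \tag{10}$$

*Step 2: the trap.* The Legendre basis gives $K_0(1,1)=n^2$ and $K_0(1,-1)=(-1)^{n-1}n$. Adding $s$ to all $\lambda_j$ leaves $K_\lambda(1,1)$ unchanged and multiplies $K_\lambda(1,-1)$ by $e^{2is}$. Put
$$\Phi(\lambda)=K_\lambda(1,1)+(-1)^{n-1}\operatorname{Re}K_\lambda(1,-1).$$
On the diagonal, $\Phi(s,\dots,s)=n^2+n\cos2s$. Off the diagonal and near $0$, (10) gives $\Phi<n^2+n$. So $0$ is a strict local maximum of $\Phi$.

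By (4), $2U^2E_{V_\lambda}(U)\to\Phi(\lambda)$ uniformly on $|\lambda|\le\rho$ as $U\to\infty$ in $n\pi/2+\pi\mathbb Z$. For large $U$, every start with distinct $\lambda_j$ close to $0$ thus has a smaller loss than every point of the sphere $|\lambda|=\rho$. ∎

#### Proof of Proposition 2

Direct integration gives
$$\Big\langle e_u,\sin\frac{\pi x}2\Big\rangle=\frac{iu\cos u}{\pi^2/4-u^2},\qquad\langle e_u,\cos\pi x\rangle=\frac{u\sin u}{\pi^2-u^2}.$$
The first is imaginary and the second real, which proves (5). Put $s=(2u/\pi)^2$.

*The range $s\ge6$.* Differentiating (5) gives
$$-u^3E'=P_1\sin^2u+P_2\cos^2u-2P_3\sin u\cos u,$$
where
$$P_1=2+\frac{s^2(s+4)}{(s-4)^3},\qquad P_2=\frac{3s^2(s+1)}{(s-1)^3},\qquad P_3=\frac{\pi\sqrt s\,N}{4(s-4)^2(s-1)^2},$$
and $N=2s^3+19s^2-80s+32$. Since $19/s-80/s^2\le361/320$ and $32/s^3\le32/216$, we have $0<N<3.3s^3$. Dropping the summand $2$ in $P_1$ gives
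$$\frac{P_3^2}{P_1P_2}\le\frac{\pi^2\,3.3^2}{48\,s\,(1-16/s^2)(1-1/s^2)}<0.7,$$
because the denominator is increasing and exceeds $155$ at $s=6$. The functions $P_1,P_2$ are bounded and at least $3$. Hence $3(1-\sqrt{0.7})\le-u^3E'\le C$.

*The range $0\le s\le6$.* Put
$$p=\prod_{n=4,6,8,\dots}(1-s/n^2),\qquad q=\prod_{n=3,5,7,\dots}(1-s/n^2).$$
Then $\sin u/u=(1-s/4)p$ and $\cos u=(1-s)q$, so
$$E=\Big(1-\frac s2+\frac{3s^2}{32}\Big)p^2+\frac6{\pi^2}\,s\,q^2.$$
The quadratic factor is positive, and $0.6<6/\pi^2<0.61$. Comparing neighbouring factors gives $0<(1-s/9)p\le q\le p$. The quantities $-p_s/p$ and $-q_s/q$ are sums of terms $1/(n^2-s)$, each increasing in $s$. At $s=0$ the sums equal $\pi^2/24-1/4>0.161$ and $\pi^2/8-1>0.233$.

For $0\le s\le3$, the lower bounds $0.16$ and $0.23$ give
$$\frac{dE}{ds}\le p^2\big(-0.82+0.3475s-0.03s^2\big)+\frac6{\pi^2}q^2(1-0.46s).$$
The first bracket increases on $[0,3]$ to $-0.0475$. If $1-0.46s\le0$, the sum is therefore negative. Otherwise $q\le p$ bounds it by $p^2(-0.21+0.0669s-0.03s^2)<0$.

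For $3\le s\le6$, the first terms of the two sums have grown by at least $\frac1{13}-\frac1{16}$ and $\frac16-\frac19$. The sums thus exceed $0.175$ and $0.285$, and
$$\frac1{p^2}\frac{dE}{ds}\le\big(-0.85+0.3625s-0.0328125s^2\big)-0.6\,(1-s/9)^2(0.57s-1).$$
The bracket is below $0.152$ for all real $s$. The subtracted term is log-concave on $[3,6]$ and exceeds $0.16$ at both endpoints, hence throughout.

So $dE/ds<0$ on the compact interval $[0,6]$, and there $-E'(u)$ is comparable to $u$. This proves (6). The flow satisfies $\dot u=E'(u)$, and integrating (6) gives convergence and the stated time. ∎

#### Proof of Corollary 1

The sample mean of $e_u$ is $\sin u/(J\sin(u/J))$. For $J\ge3$ it vanishes at $u=\pi$ and $u=2\pi$, so $1$ and $w$ stay orthonormal. The sampled captured energy $E^{(J)}$ is even because $w$ is real. It has period $\pi J$ because $e_{\pi J}$ is constant on the sample.

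The proof of Lemma 2 applies with each denominator $\mu_j-\xi$ replaced by $J\sin((\mu_j-\xi)/J)$. For $2\pi\le u\le\pi J/2$ we have $R=O(u^{-3})$. Since $k_++k_-=6$,
$$\frac{d}{du}E^{(J)}=-\frac{3\cos(u/J)}{(J\sin(u/J))^3}+O(u^{-4})\le\frac{-3u\cos(u/J)+C}{u^4}.$$
Here $u\cos(u/J)\ge\frac12\min\{u,\pi J/2-u\}$. The derivative is therefore negative on $[C',\pi J/2-C']$ for an absolute $C'$. On $[0,C']$, $E^{(J)}\to E$ in $C^2$ as $J\to\infty$, and both derivatives vanish at $0$. So (6) covers the remaining interval. ∎

#### Proof of Proposition 4

Extend the indices to $-m,\dots,m$ by $\omega_{-j}=-\omega_j$, $\nu_{-j}=-\nu_j$, $h_{-j}=\bar h_j$ and $v_{-j}=\bar v_j$, with $\nu_0=0$ and $v_0=d$. For small $c_0$, (8) gives $U+\pi\le\Delta/4$. For $j\ne i$, the lines of comb $j$ and all frequencies between $\nu_j$ and $\omega_j$ are then at least $|i-j|\Delta/2$ from $\nu_i$. Different combs share no frequency, so Lemma 3 applies.

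At the best response, write $h-f=\sum_jr_j$, where
$$r_j=h_j(e_{\omega_j}-e_{\nu_j})+(h_j-v_j)e_{\nu_j}.$$
Put $y_i=\sum_{j\ne i}r_j$, $\delta=\max_j\|h_j-v_j\|$, $\varepsilon=\kappa\min\{1,U\}$ and $L=\log2m$.

Apply Lemma 1 to the first part of $r_j$, using the mean value theorem in $\mu$ when $|u_j|\le1$. Apply it also to the lines of the second part, whose coefficients are $O(\delta)$. Summing over $j\neq i$ gives, for $i\ne0$,
$$|B_\pm[y_i](\nu_i)|\le\frac{C(\varepsilon+\delta)L}\Delta,\qquad|B_\pm[y_i]'(\nu_i)|\le\frac{C(\varepsilon+\delta)}{\Delta^2}. \tag{11}$$
The first bound also holds for $|\langle y_0,1\rangle|$, because $\sin\mu/\mu$ and its derivative are $O(1/|\mu|)$.

For $i\ne0$, $v_i$ is the projection of $h_ie_{u_i}+y_ie_{-\nu_i}$ onto $V$. Also $d-h_0=\langle y_0,1\rangle$. Since $1\in V$ and $\|e_u-1\|\le\min\{2,|u|\}$, we obtain
$$\delta\le2\varepsilon+C(\varepsilon+\delta)L/\Delta .$$
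As $L/\Delta\le c_0$, this gives $\delta\le C\varepsilon$ for small $c_0$. By (8), the bounds (11) become
$$|B_\pm[y_i]|\le Cc_0\frac{\min\{1,U\}}{1+U},\qquad|B_\pm[y_i]'|\le Cc_0\frac{\min\{1,U\}}{(1+U)^2}.$$

Now let $|u_i|=U$. The function $Y$ of Lemma 3 is $h_ie_{\omega_i}+y_i$. Expanding $E_Y'$ and bounding the cross terms by Lemma 1 gives
$$\partial_{\nu_i}\ell^*=2|h_i|^2E'(u_i)+O\Big(c_0|h_i|\frac{\min\{1,U\}}{(1+U)^3}\Big).$$
For small $c_0$, (6) and $|h_i|\ge1$ show that the error is at most half of the first term. This proves the stated inequality.

Along the flow, the right derivative of $U$ is therefore at most $-cU/(1+U)^4$. So (8) persists and $U\to0$. ∎

#### Proof of Proposition 3

Write $f=d+ve_\nu+\bar ve_{-\nu}$, and put $p_\pm=v(\pm1)e^{\pm i\nu}$ and $\chi_\pm=\psi\pm\omega$. Then $ve_\nu=\sum_\pm p_\pm\phi_\pm^\nu/\sqrt{k_\pm}$. In the notation of Lemma 2,
$$z_\pm(\xi):=z_\pm[h](\xi)=\frac{\omega\sin\chi_\pm-i\xi\cos\chi_\pm}{2(\omega^2-\xi^2)}. \tag{12}$$
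Implied constants below do not depend on $C_1\ge1$ or on $c_1$, and $\omega_*$ is chosen last.

*(a)* Proposition 4, applied to $2h$ with $m=1$, covers $|\nu-\omega|\le c_0\omega$. Assume from now on that $|\nu-\omega|\ge c_0\omega$ and $\nu\ge\sqrt\omega$. Let $f$ be the best response and $Y=h-d-\bar ve_{-\nu}$. By Lemma 3, it suffices to find the sign of $E_Y'(\nu)$.

We have $\|v\|^2=E_Y(\nu)$ and $d=\langle h-ve_\nu-\bar ve_{-\nu},1\rangle$. Lemma 1 gives $\|v\|+|d|\le C/\omega+C(\|v\|+|d|)/\nu$, so
$$\|v\|+|d|\le C/\omega. \tag{13}$$

*Above the target: $\nu\ge(1+c_0)\omega$.* The constant adds $d/(2i\xi)$ to (12), so
$$z_\pm[h-d]=\zeta_\pm-\frac{id\omega^2}{2\xi(\omega^2-\xi^2)},\qquad\zeta_\pm(\xi)=\frac{\omega\sin\chi_\pm-i\xi(\cos\chi_\pm-d)}{2(\omega^2-\xi^2)}.$$
Let $Z=|\zeta_+(\nu)|+|\zeta_-(\nu)|$. The numerator of $\zeta_\pm$ has modulus at least $\omega(1-|d|)$, so $Z\ge c\omega/\nu^2$. Its logarithmic derivative has modulus at most $1/\xi$. Hence $\zeta_\pm^{(k)}=O(Z\nu^{-k})$ for $k\le3$ and $|\xi-\nu|\le\pi$, and at $\xi=\nu$,
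$$\frac{(|\zeta_\pm|^2)'}{|\zeta_\pm|^2}\le\frac2\nu-\frac{4\nu}{\nu^2-\omega^2}\le-\frac2\nu .$$

By (13), the $k$-th derivative of $z_\pm[h-d]-\zeta_\pm$ is $O(\omega\nu^{-3-k})=O(Z\nu^{-1-k})$. Lemma 2 now gives
$$B_\pm[h-d]=\pm\sqrt{k_\pm}\,\zeta_\pm+O(Z/\nu),\qquad B_\pm[h-d]'=\pm\sqrt{k_\pm}\,\zeta_\pm'+O(Z/\nu^2).$$
By Lemma 1, the mirror comb adds $O(\|v\|/\nu)$ and $O(\|v\|/\nu^2)$ to these. Since $\|v\|^2=E_Y(\nu)$, we get $\|v\|=O(Z)$, so the same expansions hold for $B_\pm[Y]$. Therefore
$$E_Y'(\nu)\le-cZ^2/\nu+O(Z^2/\nu^2)<0 .$$

*Below the target: $\sqrt\omega\le\nu\le(1-c_0)\omega$.* At $\xi=\nu$, (12) gives
$$z_\pm=O(\omega^{-1}),\qquad\operatorname{Im}z_\pm=O(\nu\omega^{-2}),\qquad z_\pm'=O(\omega^{-2}),\qquad(|z_\pm|^2)'\ge\frac\nu{2\omega^4}.$$
Within $\pi$ of $\nu$, the second and third derivatives of $z_\pm$ are $O(\omega^{-3})$. Expanding the five denominators of the mirror comb around $\nu+\xi$ and using $v'(\pm1)=0$ gives
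$$z_\pm[Y](\xi)=z_\pm(\xi)+\frac d{2i\xi}+\frac{\bar p_\pm}{2i(\nu+\xi)}+O(\omega^{-1}\nu^{-3}),$$
and the error bound also holds after differentiation. In Lemma 2 for $Y$, we have $R=O(\omega^{-3}+\omega^{-1}\nu^{-3})=O(\omega^{-2}\nu^{-1})$.

Define $t_\pm(\xi)$ by $B_\pm[Y]=\pm\sqrt{k_\pm}(z_\pm+t_\pm)$. At $\xi=\nu$,
$$t_\pm=O\Big(\frac1{\omega\nu}\Big),\qquad t_\pm'=\frac{i(4d+\bar p_\pm)}{8\nu^2}+O\Big(\frac1{\omega^2\nu}\Big)=O\Big(\frac1{\omega\nu^2}\Big).$$
Since $\nu^2\ge\omega$, we have $\operatorname{Im}(z_\pm+t_\pm)=O(\nu\omega^{-2})$. The projection property gives $p_\pm=\pm k_\pm(z_\pm+t_\pm)$, and $d$ is real. Hence $\operatorname{Re}t_\pm'=O(\omega^{-2}\nu^{-1})$. Omitting the subscript $\pm$,
$$\tfrac12\big(|z+t|^2-|z|^2\big)'=\operatorname{Re}(z+t)\operatorname{Re}t'+\operatorname{Im}(z+t)\operatorname{Im}t'+\operatorname{Re}(\bar tz')=O(\omega^{-3}\nu^{-1}).$$
Thus $E_Y'(\nu)\ge3\nu/\omega^4-C/(\omega^3\nu)$. This is positive for $\nu\ge C_1\sqrt\omega$ if $C_1$ is large, which proves (a).

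*(b)* Put $\nu_1=C_1\sqrt\omega$, so that $2\nu_1\le\omega$ for large $\omega_*$. Let $\mathbf a=4\sin\theta\in\mathbb R^5$ be the vector of amplitudes. For $\nu\ge\nu_1$,
$$\|f\|^2=d^2+2\|v\|^2+O(|\mathbf a|^2/\nu)\ge\tfrac12|\mathbf a|^2 .$$
The loss is quadratic in $\mathbf a$, so this gives $|\nabla_{\mathbf a}\ell|^2\ge2(\ell-\ell^*(\nu))$. Along the flow $\ell\le\|h\|^2\le1$, so $\|f\|\le2$. As long as $\nu\ge\nu_1$, we thus have $|\mathbf a|^2\le8$ and $\cos^2\theta_j\ge\frac12$, and
$$|\nabla_\theta\ell|^2\ge16\,(\ell-\ell^*(\nu)). \tag{14}$$

We use Łojasiewicz's path-length argument. Suppose that on some time interval $\nu\ge\nu_1$ and $\ell^*(\nu)\le\lambda\le\ell$ for a constant $\lambda$. Then
$$-\dot\ell=\eta|\nabla_\theta\ell|^2+\dot\nu^2\ge8\sqrt{\eta(\ell-\lambda)}\,|\dot\nu| .$$
The flow is stationary on any subinterval where $\ell=\lambda$. Integrating over the rest of the interval gives
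$$\int|\dot\nu|\,d\tau\le\frac1{4\sqrt\eta}\le\frac{\sqrt\omega}4. \tag{15}$$

Suppose that $\nu$ reaches $\nu_1$ for a first time, and take $\lambda=\ell^*(\nu_1)$. Up to that time $\ell\ge\lambda$, because $\ell$ is non-increasing. During the last crossing of $[\nu_1,2\nu_1]$, part (a) gives $\ell^*(\nu)\le\lambda$. This crossing has length $\nu_1\ge\sqrt\omega$, contradicting (15). So $\nu>\nu_1$ at all times.

Next take $\lambda=\|h\|^2-\langle h,1\rangle^2$, the loss of the best constant. Then $\ell^*\le\lambda$ everywhere, and $\ell^*(\nu)\to\lambda$ as $\nu\to\infty$. If $\ell\ge\lambda$ at all times, (15) bounds $\nu$. Otherwise, from some time on, $\ell^*(\nu)\le\ell\le\lambda'$ for some $\lambda'<\lambda$, which also bounds $\nu$.

The trajectory thus stays in a compact set, with the angles taken modulo $2\pi$. Every limit point of a bounded gradient flow is stationary. At such a point, (14) shows that the amplitudes are the best response, so $\partial_\nu\ell^*=0$. By (a), $\nu=\omega$, and then $\ell=0$.

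*(c)* Let $C\le\nu\le\sqrt\omega$, and use the coordinates $\mathbf p=(d,\operatorname{Re}p_+,\operatorname{Re}p_-,\operatorname{Im}p_+,\operatorname{Im}p_-)$. Integrating $ve_\nu$ and $v^2e_{2\nu}$ by parts, with $v'(\pm1)=0$, gives
$$\|f\|^2=d^2+\sum_\pm\frac{2|p_\pm|^2}{k_\pm}+\frac1\nu\sum_\pm\pm\operatorname{Im}p_\pm\,(\operatorname{Re}p_\pm+2d)+O(|\mathbf p|^2\nu^{-3}).$$
The matrix of this form is $Q=Q_0+Q_1/\nu+O(\nu^{-3})$. Here $Q_0$ is diagonal, and $Q_1$ only couples the first three coordinates to the last two.

Put $\sigma_\pm=\pm\sin\chi_\pm$. By Lemma 2 and (12), $\omega\langle h,f\rangle=\mathbf l\cdot\mathbf p$, where
$$\mathbf l=\Big(\frac{\sigma_++\sigma_-}2,\ \sigma_++O(\omega^{-1}),\ \sigma_-+O(\omega^{-1}),\ O(\nu/\omega),\ O(\nu/\omega)\Big).$$
Now $\omega^2(\|h\|^2-\ell^*)=\mathbf l^{\mathsf T}Q^{-1}\mathbf l$. In the Neumann series of $Q^{-1}$, the term linear in $Q_1$ contributes $O(1/\omega)$, by the block structure. Hence
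$$\omega^2(\|h\|^2-\ell^*(\nu))=A_0+\frac{A}{\nu^2}+O(\nu^{-3}+\omega^{-1}),\qquad A=\sum_\pm\frac{k_\pm}8\Big(\frac{k_\pm\sigma_\pm}2+\sigma_++\sigma_-\Big)^2,$$
with $A_0$ independent of $\nu$.

The two linear forms in $A$ are independent, and $\sigma_+^2+\sigma_-^2=1-\cos2\psi\cos2\omega\ge1$. So $A\ge c$. Choosing $c_1$ small and then $\omega_*$ large gives $\ell^*(2c_1\sqrt\omega)>\ell^*(c_1\sqrt\omega)$. Since $\ell^*$ is even in $\nu$ and does not increase along the flow, $|\nu|$ cannot pass from $c_1\sqrt\omega$ to $2c_1\sqrt\omega$. ∎

#### Proof of Corollary 2

Let $w_0=\frac32x+\frac{\sqrt5}4(3x^2-1)$. It has mean zero and norm one, and $w_0(1)w_0(-1)=-1$. The inner product of $e_u$ with the $k$-th Legendre polynomial is $i^kj_k(u)$. So $\operatorname{span}\{1,w_0\}$ captures the energy
$$E_0=(j_0^2+j_1^2)+\tfrac54(j_1^2+j_2^2).$$
The standard recurrences
$$j_0'=-j_1,\qquad j_1'=j_0-2j_1/u=j_1/u-j_2,\qquad j_2'=j_1-3j_2/u$$
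give (9). The functions $j_1$ and $j_2$ have no common positive zero. Also $j_1\sim u/3$ at $0$, and $u^2(j_1^2+j_2^2)\to1$ at infinity. So $E_0$ satisfies (6).

Let $A_\beta$ and $D_\beta$ be the functions $\sin\beta x$ and $\sin\beta/\beta-\cos\beta x$, scaled to norm one. As $\beta\to0$ they converge in $C^2$ to $\sqrt3\,x$ and $\frac{\sqrt5}2(3x^2-1)$. Put
$$w_\beta=\sqrt{1-t}\,A_\beta+\sqrt t\,D_\beta,\qquad t=\frac{A_\beta(1)^2-1}{A_\beta(1)^2+D_\beta(1)^2}\longrightarrow\frac14 .$$
Then $1$ and $w_\beta$ are orthonormal, $w_\beta(1)w_\beta(-1)=-1$, and $w_\beta\to w_0$ in $C^2$.

Let $E_\beta$ be the captured energy for $w_\beta$. Apply Lemma 1 to the differences between the bases $g_\pm$ for $w_\beta$ and for $w_0$. It shows that $(1+|u|)^3(E_\beta'-E_0')$ and $E_\beta''-E_0''$ tend to zero uniformly. Since $E_\beta'(0)=E_0'(0)=0$, inequality (6) holds for $E_\beta$ when $\beta$ is small.

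The proof of Proposition 4 uses only (6), Lemmas 1 and 3, and the fact that the lines of a comb lie within $\pi$ of its centre. It therefore applies to this comb as well. ∎
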